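\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\I}{\mathcal I}
\newcommand{\Fix}[2]{\mathit{Fix}_{#1}^{#2}}
\newcommand{\out}{\mathit{out}}
\newcommand{\link}{\mathit{link}}
\newcommand{\startin}{\mathit{start}}
\newcommand{\stopin}{\mathit{stop}}
\newenvironment{proof}[1][Proof]{\par\noindent\textsc{#1}. }
  {\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak}

\title{The Cost of Changing the Semantics\\ of a Four-valued Logic Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Loyer, Spyratos and Stamate attach to a program over Belnap's logic a least
and a greatest fixed model for each of four default values. The well-founded
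and Kripke-Kleene semantics are two of the resulting eight. We determine, up
to a factor $s^{o(1)}$, how much a finite ground program of size $s$ must grow
when it is rewritten from one of these semantics to another, so as to give the
same answers on every four-valued database. New atoms are allowed and no
complexity assumption is made. Of the 56 translations, 24 are linear. The other
32 need size $s^{2-o(1)}$ in the worst case, and $O(s^2)$ always suffices.

The main step is a theorem on monotone Boolean equation systems: replacing a
greatest fixpoint around a least one (the B\"uchi condition) by a least
fixpoint around a greatest one (the co-B\"uchi condition) can nearly square the
size. For these systems, using $h\le s$ truth values and arbitrary monotone
binary connectives saves a factor $h$ and, up to $s^{o(1)}$, no more.
\end{abstract}

\section{Introduction}

The rules of a logic program seldom determine the value of every atom, and a
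semantics has to settle the rest. Loyer, Spyratos and Stamate \cite{lss},
extending Fitting \cite{fit93}, made this choice a parameter. They use
Belnap's values $\F,\T,\U,\I$ (false, true, unknown, inconsistent). Each default
value $\alpha$ gives a family of models, with a least member $\Fix\U\alpha$ and
a greatest member $\Fix\I\alpha$ in the knowledge ordering. There are thus eight
semantics. On conventional programs, $\Fix\U\F$ is the well-founded semantics
\cite{vrs} and $\Fix\U\U$ is the Kripke-Kleene semantics \cite{fit85}.

The following program shows how far apart they are:
\[
\mathcal P\left\{
\begin{array}{lll}
\mbox{run}(X)&\leftarrow&\mbox{step}(X,Y)\wedge\mbox{run}(Y)\\
\mbox{run}(X)&\leftarrow&\mbox{audit}(X,Y)\wedge\neg\mbox{halt}(Y)\\
\mbox{halt}(X)&\leftarrow&\neg\mbox{run}(X)
\end{array}\right.
\]
Take a finite graph of steps and audits. Under $\Fix\U\U$ there is never
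evidence for run($a$). Under $\Fix\I\I$ there is evidence exactly when an
infinite walk leaves $a$. Under $\Fix\U\T$ this walk must contain finitely many
audits, and under $\Fix\I\F$ infinitely many.

In \cite{lss}, semantics are compared by the information they extract from
one program. Here we let the program change, and ask whether one semantics can
do the work of another. For finite ground programs it always can, so the
question is the price. Table~1 gives the answer. An entry 1 means that linear
size suffices. An entry 2 means that size $O(s^2)$ suffices and that size
$s^{2-o(1)}$ is sometimes necessary.

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
From&Type&to $\mu$&to $\nu$&to $\mu\nu$&to $\nu\mu$\\ \hline
$\Fix\U\U$&$\mu$&1&2&1&1\\ \hline
$\Fix\I\I$&$\nu$&2&1&1&1\\ \hline
$\Fix\U\F,\ \Fix\U\T,\ \Fix\U\I$&$\mu\nu$&2&2&1&2\\ \hline
$\Fix\I\F,\ \Fix\I\T,\ \Fix\I\U$&$\nu\mu$&2&2&2&1\\ \hline
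\end{tabular}

\medskip
Table 1 - {\it The exponent of the cost of each translation}
\end{center}

The central entry is the one from $\nu\mu$ to $\mu\nu$, and all the other lower
bounds follow from it. It says that the well-founded semantics, with its full
recursion through negation, needs nearly quadratic size to reproduce Fitting's
greatest stable model.

Two features of the setting matter. First, the language is that of \cite{lss},
whose connectives are all monotone in the knowledge ordering. In particular it
has no conflation. Second, a translation must be correct on databases that are
not two-valued. On two-valued databases a program can use the complement of an
input, and it becomes as strong as a general Boolean circuit with cycles. Such
circuits simulate random access machines with polylogarithmic overhead
\cite{heath}, and we prove nothing about them.

Earlier comparisons are mostly about expressive power. Schlipf \cite{schlipf}
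separated the well-founded and Kripke-Kleene semantics on infinite structures,
and Bradfield \cite{bradfield} proved that the alternation hierarchy of the
modal $\mu$-calculus is strict. Neither result applies to finite Boolean
systems, where every type defines all monotone functions. The size bounds of
Lifschitz and Razborov \cite{lr} forbid new atoms and rest on a complexity
assumption. Our quadratic upper bounds use the familiar device of counting
iterations, as in the construction of Kupferman and Vardi for automata
\cite{kv}.

The lower bound borrows several tools. We use the approximation method of
Razborov \cite{razborov} and Alon and Boppana \cite{ab}, with pointers into a
table as in lifting theorems \cite{ggks,lmmpz}. Arguments of this kind also
bound circuits with cycles (see \cite{co}), so they need a further ingredient
to tell one kind of recursion from another. Ours is a measure version of
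representative families \cite{monien}. It ties each equation to a few stages of
the outer iteration, although these stages depend on the input. We also use a
subsequence count of the kind found in \cite{eppstein}, and a mixture of scales
reminiscent of the lower bound for universal trees \cite{cdfjlp}.

Section~2 recalls programs, equation systems and two combinatorial facts.
Section~3 proves the lower bound for equation systems; two of its lemmas are
proved in the Appendix. Section~4 derives Table~1, places in it the consensus
semantics of \cite{lss}, and treats larger sets of truth values. Section~5
concludes.

\section{Preliminaries}

\subsection{Programs and their fixed models}

We write a truth value as a pair of bits $(a^+,a^-)$, the evidence for and the
evidence against. Thus $\T=(1,0)$, $\F=(0,1)$, $\U=(0,0)$ and $\I=(1,1)$. The
knowledge ordering is componentwise. On the two bits, $\wedge$ acts as (and, or),
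$\vee$ as (or, and), $\otimes$ as (and, and) and $\oplus$ as (or, or). Negation
exchanges the bits.

A {\em program} is a finite set of ground clauses $A\leftarrow\phi$, at most
one for each atom. The body $\phi$ is built from literals and truth values with
$\wedge,\vee,\otimes,\oplus$. The {\em size} of a program is its number of
symbols. Some atoms without a clause are declared to be {\em inputs}. A
{\em database} gives them truth values, which are substituted in the bodies.

We recall the operators of \cite{lss}. For valuations $v,v'$, the value
$\Psi^\alpha(v,v')(A)$ is $\alpha$ if $A$ has no clause. Otherwise it is the
value of the body, with positive literals evaluated in $v$ and negative literals
in $v'$. The valuation $\Psi'^\alpha(v')$ is the limit of the iteration of
$v\mapsto\Psi^\alpha(v,v')$ from the constant valuation $\alpha$. Finally,
$\Fix\U\alpha$ and $\Fix\I\alpha$ are the least and greatest fixpoints of
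$\Psi'^\alpha$ in the knowledge ordering.

\begin{definition}
Let $S,S'$ be semantics. A program $\mathcal Q$ under $S'$ {\em simulates}
$\mathcal P$ under $S$ if it has the same inputs, contains the atoms of
$\mathcal P$, and gives these atoms the same values on every database. We write
$c_{S,S'}(s)$ for the least $s'$ such that every program of size at most $s$
under $S$ is simulated by a program of size at most $s'$ under $S'$.
\end{definition}

\subsection{Boolean equation systems}

A {\em system} with $N$ equations has Boolean inputs, inner variables
$z_1,\dots,z_N$, outer variables $y_1,\dots,y_N$, and formulas
$F_1,\dots,F_N$. The formulas are built from inputs, variables, 0 and 1 with
conjunction and disjunction. Its size is again its number of symbols. Let $\mu$
and $\nu$ denote least and greatest fixpoints on $\{0,1\}^N$. The
{\em solution} of the system depends on its {\em type}:
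\[
\begin{array}{llll}
\mbox{type }\mu\nu:&\mu y.\nu z.F(z,y),\qquad&
\mbox{type }\nu\mu:&\nu y.\mu z.F(z,y),\\
\mbox{type }\mu:&\mu y.\mu z.F(z,y),&
\mbox{type }\nu:&\nu y.\nu z.F(z,y).
\end{array}
\]
The system {\em computes} each coordinate of its solution, as a function of the
inputs.

We use three standard facts \cite{an}. First,
$\mu y.\mu z.G(z,y)=\mu y.G(y,y)$ for monotone $G$, and likewise for $\nu$. Hence
a system of type $\mu$ or $\nu$ can be rewritten in either of the types $\mu\nu$
and $\nu\mu$ without changing its size. Second, exchanging $\mu$ with $\nu$,
conjunction with disjunction and 0 with 1 complements the solution, provided the
inputs are complemented. We call this {\em duality}. Third, naming a subformula
by a new inner variable does not change the solution.

A system is {\em normal} if each $F_g$ is a disjunction, of any length, of
{\em rules}. A rule is a conjunction of two {\em arguments}, and an argument is
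a variable, an input or 1. By the third fact, a system of size $s$ can be made
normal with $O(s)$ equations.

\subsection{Sunflowers and switchboards}

The sunflower lemma \cite{er} states that among more than $i!(r-1)^i$ distinct
sets of size $i$ there are $r$ whose pairwise intersections all coincide.

The Bene\v{s} network \cite{benes} with $m$ inputs and $m$ outputs has
$O(m\log m)$ edges and realizes every bijection from inputs to outputs by
vertex-disjoint paths. Take such a network with $\ell+1$ inputs and outputs.
Feed its inputs from a source and $\ell$ {\em terminals}, and let its outputs
feed the same terminals and a sink. Then subdivide every edge. We call the result
a {\em switchboard}.

For each ordering of the terminals we fix a simple path from source to sink
that visits them in that order. Because of the subdivision, this path is
{\em induced}: any edge between two of its vertices is one of its edges.

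\section{A lower bound for exchanging two fixpoints}

\begin{theorem}\label{main}
For every $\varepsilon>0$ and all sufficiently large $s$, there is a Boolean
function computed by a $\nu\mu$-system of size at most $s$, such that every normal
$\mu\nu$-system computing it has at least $s^{2-\varepsilon}$ equations.
\end{theorem}

Throughout this section $J\ge3$ is a fixed integer, $B$ is an integer large enough
in terms of $J$, and $n=B^J$. Hidden constants may depend on $J$. We put
\[
w=4J,\qquad \delta=n^{-2w-5},\qquad k=J(2w+8),\qquad W=3k+1.
\]

\subsection{The hard system}

For $1\le j\le J$, take $n_j=B^{J-j}$ switchboards with $B^j$ terminals each. These
are the {\em pieces of scale} $j$. The source and sink of a piece are its
{\em entry} and {\em exit}. Take one more switchboard, with source $v_0$, sink
$v_\infty$ and one terminal for each piece. Replace each of its terminals by the
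corresponding piece, so that incoming edges reach the entry and outgoing edges
leave the exit. Its remaining vertices are the {\em relays}.

The resulting graph has $O(n\log n)$ edges. An edge is {\em inner} if it lies in
a piece and {\em outer} otherwise. A {\em node} is a piece or a relay.

An {\em element} is a triple $e=(v,p,a)$, where $v$ is a vertex, $1\le p\le W$ and
$1\le a\le B$. We say that $e$ lies at $v$, on {\em track} $p$. There are fewer
than $n^2$ elements. The inputs are:
\begin{itemize}
\item $\link(e,e')$, whenever an edge leads from the vertex of $e$ to that of $e'$;
\item $\startin(e)$, for $e$ at $v_0$ on track 1;
\item $\stopin(e)$, for $e$ at $v_\infty$.
\end{itemize}

The system has type $\nu\mu$, with an equation for each element and one for the
output. For $e$ at $v$, let $v'$ range over the successors of $v$ and write
$e'=(v',p,a)$. Then
\[
F_e=\begin{cases}
\bigwedge_{p}\bigvee_{v'}\bigvee_{a}\ (\link(e,e')\wedge z_{e'})
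 &\mbox{if $v$ is in a piece and is not its exit,}\\
\stopin(e)&\mbox{if $v=v_\infty$,}\\
\bigwedge_{p}\bigwedge_{v'}\bigvee_{a}\ (\link(e,e')\wedge y_{e'})
 &\mbox{otherwise.}
\end{cases}
\]
The output is the disjunction of $\startin(e)\wedge z_e$ over the elements $e$
at $v_0$ on track~1. Call the function it computes $f$. The size of the system is
$O(B^{J+2}\log B)$.

We use two kinds of values for the inputs. The first hides an order inside each
piece, and the second hides the order of the pieces.

A {\em selection} $x$ is a random set of elements. In each piece, independently,
order the terminals uniformly at random and take the corresponding path. For
each vertex $v$ that is on one of these paths or is a relay, and each track $p$,
put one element $(v,p,a)$ in $x$. The indices $a$ are independent and uniform, so
\begin{equation}\label{spread}
\Pr[I\subseteq x]\le B^{-|I|}\qquad\mbox{for every set $I$ of elements.}
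\end{equation}
The selection $x$ makes an input true exactly when all its elements are in $x$.

A {\em tour} $\pi$ is the path of the outer switchboard given by some ordering
of the pieces. We view it as a sequence of nodes. An edge is {\em active} if it
is inner or belongs to $\pi$. A {\em table} $\beta$ maps elements to
$\{0,\dots,W\}$, and an element is {\em marked} if its value is not 0. The pair
$(\pi,\beta)$ makes all inputs true except the following:
\begin{itemize}
\item $\link(e,e')$, if the edge is active, $\beta(e)$ is the track of $e'$, and
$e'$ is unmarked;
\item $\startin(e)$, if $e$ is unmarked;
\item $\stopin(e)$, if $e$ is marked.
\end{itemize}

\begin{lemma}\label{sides}
The function $f$ is 1 on every selection and 0 on every pair $(\pi,\beta)$.
\end{lemma}

\begin{proof}
Given $x$, let $y$ be true exactly on $x$. Then $\mu z.F(z,y)$ is true on the
elements of $x$ at relays and exits. By backward induction along the chosen
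paths, it is true on all of $x$. So the greatest fixpoint in $y$ is true on $x$,
and the output is 1.

Given $(\pi,\beta)$, we show by backward induction along $\pi$ that the marked
elements of its nodes are false in the solution. This is clear at $v_\infty$. Fix
$y$ to be the solution, and let $e$ be marked in an earlier node. In $F_e$,
consider the conjunct for $p=\beta(e)$ and, at an exit or relay, for the edge
of $\pi$. Each of its disjuncts has a false input, or refers to $z_{e'}$ with
$e'$ marked in the same node, or refers to $y_{e'}$ with $e'$ marked in the next
node. So the marked elements of the node stay false throughout the iteration
of $z$ from 0. In particular the output is 0.
\end{proof}

\subsection{Two kinds of rank}

Suppose from now on that a normal $\mu\nu$-system with $N\le n^2/B^4$ equations
computes $f$ in its coordinate $\out$. We shall reach a contradiction. The
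letters $F,z,y$ now refer to this system, and $g,h$ to its indices.

On a selection $x$, the outer iteration is $y^0=0$, $y^{t+1}=\nu z.F(z,y^t)$. Let
$r_x(g)$ be the least $t$ with $y^t_g=1$, or $\infty$ if there is none. A finite
$r_x(g)$ lies between 1 and $N$. Since $y^t=F(y^t,y^{t-1})$, we have:
\begin{quote}
$(*)$ If $r_x(g)<\infty$, then $F_g$ has a rule in which every input is true on
$x$, every $z_h$ has $r_x(h)\le r_x(g)$, and every $y_h$ has $r_x(h)<r_x(g)$.
\end{quote}

On the negative side we use an approximate rank, which reads only a few entries
of the table. A {\em term} is a partial table defined on at most $3k$ elements.

\begin{lemma}\label{local}
There is a number $q=O(\log^{6k}n)$ with the following property. For every tour
$\pi$ and index $g$ there are a set $D_g$ of at most $q$ elements and a function
$R_g$ from terms to $\{1,2,\dots\}\cup\{\infty\}$, with at most $q$ finite
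values, such that:
\begin{enumerate}
\item $R_g(\sigma)$ depends only on the restriction of $\sigma$ to $D_g$, and does
not increase when $\sigma$ is restricted;
\item $R_{\out}(\sigma)<\infty$ for every term $\sigma$;
\item if $R_g(\sigma)<\infty$, every rule of $F_g$ contains some $z_h$ with
$R_h(\sigma)<R_g(\sigma)$, or some $y_h$ with $R_h(\sigma)<\infty$, or an input
that is false on $(\pi,\beta)$ for some table $\beta$ extending $\sigma$.
\end{enumerate}
\end{lemma}

The rank $r_x$ depends on the selection, and $D_g$ depends on the tour. The next
lemma attaches to each equation a few ranks and elements that depend on neither.

\begin{lemma}\label{public}
There is a set $X$ of selections, of probability at least $1/2$, and for each $g$
there are a set $T_g\subseteq\{1,\dots,N\}$ and a set $P_g$ of elements, both of
size at most $(q+1)^w$, with the following property. If $x\in X$ and
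$r_x(g)<\infty$, then some $\theta\in T_g$ with $\theta\le r_x(g)$ satisfies
\[
\Pr_{x'}\,[\,x'\in X,\quad r_{x'}(g)\le\theta,\quad
x'\cap H\subseteq x\cap P_g\,]\ \ge\ \delta
\]
for every set $H$ of at most $q$ elements.
\end{lemma}

Both lemmas are proved in the Appendix. For $1\le\theta\le N$ and a piece $u$, put
\[
G(\theta,u)=\{g:\ \theta\in T_g\mbox{ and $P_g$ contains an element of }u\}.
\]
These sets do not depend on a selection or a tour. As $q$ is polylogarithmic,
\begin{equation}\label{budget}
\sum_{\theta,u}|G(\theta,u)|\ \le\ N(q+1)^{2w}\ \le\ \frac{n^2}{q^2B^3}.
\end{equation}
Call $(\theta,u)$ {\em heavy} if $|G(\theta,u)|>\ell^2/(15q^2)$, where $\ell$ is
the number of terminals of $u$.

\subsection{Crossing the pieces}

The next proposition says that, at each piece, the system must either lower its
outer rank or spend many equations on that piece at that rank.

\begin{proposition}\label{cross}
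For every tour there are numbers $\theta'_u\ge\theta_u$, one pair for each piece
$u$, such that:
\begin{enumerate}
\item $\theta_u\ge\theta'_{u'}$ whenever $u$ precedes $u'$ on the tour;
\item $G(\theta_u,u)$ is not empty;
\item if $\theta'_u=\theta_u$, then $(\theta_u,u)$ is heavy.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix the tour $\pi$, and take $D_g$ and $R_g$ from Lemma~\ref{local}.

\medskip
{\it Part 1: good selections.}
Let $(\theta,u)$ be a pair that is not heavy, where $u$ has $\ell$ terminals. List
the triples $(g,j,v)$ such that $g\in G(\theta,u)$, $j$ is a finite value of $R_g$,
and $v$ is a terminal of $u$ at which $D_g$ has an element. Sort them by
decreasing $j$ and keep the last components. This gives a word of length
$E\le\ell^2/15$. A random ordering of the terminals is a subsequence of this word
with probability at most
\[
\binom{E}{\ell}\frac1{\ell!}\ \le\
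\Bigl(\frac{\mathrm e^2E}{\ell^2}\Bigr)^{\ell}\ \le\ 2^{-B}.
\]
Call a selection $x$ {\em good} if this happens for no such pair, and if
$|x\cap D_g|\le k$ for all $g$. By (\ref{spread}), a selection fails to be good
with probability at most
\[
Nn\,2^{-B}+N(q/B)^k\ <\ \delta.
\]
So every set of selections of probability at least $\delta$ contains a good one.

\medskip
{\it Part 2: safe terms.}
Call a term {\em safe} if its marked elements lie in nodes of $\pi$, and it makes
true every input whose elements are all in its domain. Restrictions of safe terms
are safe. The {\em front} of a safe term is the last node of $\pi$ containing a
marked element, or $v_0$ if there is none. It is never $v_\infty$. Let $v_*$ be
the relay just before $v_\infty$ on $\pi$.

Let $\sigma$ be safe, with front different from $v_*$. We can extend it to any
larger domain of at most $3k$ elements, as follows. Since $W>3k$, some track
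$p^*$ carries no element of that domain. Give a new element $e'$ the value $p^*$ if
\begin{itemize}
\item it lies at $v_0$ on track 1, or
\item an active edge leads to its vertex from the vertex of an old element $e$,
and $\sigma(e)$ is the track of $e'$.
\end{itemize}
Give the other new elements the value 0. No link from a new element is made false,
by the choice of $p^*$. No link from an old element, and no start input, is made
false, by the two cases above. No element at $v_\infty$ is marked, because the
front is not $v_*$. So the extension is safe. Each new mark is at $v_0$ or one
active edge beyond an old mark.

\medskip
{\it Part 3: a finite sequence of configurations.}
A {\em configuration} is a triple $(g,x,\sigma)$, where $x\in X$ is good,
$\sigma$ is a safe term with domain $x\cap D_g$, and both $r_x(g)$ and
$R_g(\sigma)$ are finite. Its {\em rank} is $r_x(g)$. We start with $g=\out$, any
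good $x\in X$, and the extension of the empty term. We stop when the front is
$v_*$. Until then we make one of two moves.

{\em Switch.} This move is made if the front is a piece $u$ and
$g\notin G(r_x(g),u)$. Apply Lemma~\ref{public} with $H=D_g$, and choose a good $x'$
in the set it provides. Replace $x$ by $x'$ and restrict $\sigma$ to $x'\cap D_g$.
Neither the rank nor $R_g(\sigma)$ increases. If $r_x(g)\notin T_g$, the rank
decreases. Otherwise $P_g$ has no element of $u$, so all elements of $u$ leave the
domain and the front moves back.

{\em Step.} This move is made in all other cases. Take the rule of $F_g$ given by
$(*)$. Extend $\sigma$ as in Part~2 to a term $\sigma'$, adding $x\cap D_h$ for
each variable $z_h$ or $y_h$ of the rule, and the elements of each of its inputs.
The new domain lies in $x$ and has at most $3k$ elements. We have
$R_g(\sigma')=R_g(\sigma)$, and $\sigma'$ makes the inputs of the rule true. So
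item~3 of Lemma~\ref{local} yields a variable $z_h$ or $y_h$ of the rule. Replace
$g$ by $h$, and $\sigma$ by the restriction of $\sigma'$ to $x\cap D_h$. Either the
rank decreases, or it stays the same and the value of $R$ decreases.

Each move decreases the triple $(r_x(g),R_g(\sigma),|\mathrm{dom}\,\sigma|)$
lexicographically. Hence the sequence is finite, and the front reaches $v_*$. The
rank never increases. The front advances only in steps, and by at most one node.

\medskip
{\it Part 4: crossings.}
For a piece $u$, take the first configuration whose front is beyond $u$. The
{\em crossing} of $u$ is the maximal run of configurations with front $u$ that
immediately precedes it. Crossings are nonempty and occur in the order of the
tour. Let $\theta'_u$ and $\theta_u$ be the ranks of the first and last
configurations of the crossing. Item~1 follows. The last configuration is followed
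by a step, so its index belongs to $G(\theta_u,u)$. This is item~2.

Suppose that $\theta'_u=\theta_u$. A switch made at a configuration of the crossing
would lower the rank or move the front back, so only steps are made. Therefore $x$
is the same throughout the crossing, every index belongs to $G(\theta_u,u)$, and
the values of $R$ strictly decrease.

In the first configuration of the crossing, the marks of $u$ are all at its entry.
In the last one, there is a mark at its exit. All marks belong to $x$, and the
path of $x$ in $u$ is induced. So the furthest mark advances along this path by at
most one vertex per step. For each terminal $v$ of $u$, the first configuration
with a mark at or beyond $v$ therefore has one at $v$. These configurations are
distinct and follow the ordering of the terminals in $x$. If $(\theta_u,u)$ were
not heavy, that ordering would be a subsequence of the word of Part~1. But $x$ is
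good. This proves item~3.
\end{proof}

\subsection{Choosing the tour}

\begin{proof}[Proof of Theorem~\ref{main}]
We arrange the pieces in nested blocks. A block of level 1 is a piece of scale 1. A
block of level $j+1$ consists of $B$ blocks of level $j$, followed by one piece of
scale $j+1$. The tour is a block of level $J$. It has $n_j$ places for pieces of
scale $j$, which we fill in uniformly random order.

A {\em chain} is a sequence of pairs $(\theta,u)$, with pieces of one scale, in
which $\theta$ strictly decreases and $u$ moves strictly forward along the tour. A
fixed family of $m$ pairs of one scale contains a chain of length $L\ge1$ with
probability at most
\begin{equation}\label{chain}
\binom mL\frac1{L!}\ \le\ \Bigl(\frac{\mathrm e^2m}{L^2}\Bigr)^L.
\end{equation}
By (\ref{budget}), there are at most $15n_j^2/B^3$ heavy pairs of scale $j$. This
is less than 1 for $j=J$, and equals $15n_{j+1}^2/B$ for $j<J$. Also, at most
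$n_1^2/B$ pairs of scale 1 have $G(\theta,u)\ne\emptyset$. By (\ref{chain}), with
probability $1-O(1/B)$ the tour satisfies:
\begin{itemize}
\item[(a)] for $j<J$, every chain of heavy pairs of scale $j$ has length less
than $n_{j+1}/(2J)$;
\item[(b)] every chain of pairs of scale 1 with $G(\theta,u)\ne\emptyset$ has
length less than $n_1/2$.
\end{itemize}

Apply Proposition~\ref{cross} to such a tour. Call a piece {\em steep} if
$\theta'_u>\theta_u$, and let $p_j$ be the number of steep pieces of scale $j$.
There is no heavy pair of scale $J$, so $p_J=n_J=1$.

For $j<J$, consider the $p_{j+1}$ blocks of level $j+1$ whose last piece is steep.
In each of them choose, if there is one, a piece $u$ of scale $j$ that is not steep.
The pairs $(\theta_u,u)$ so chosen are heavy. They form a chain, since a steep
piece lies between any two of them. In the remaining blocks, all $B$ pieces of
scale $j$ are steep. So (a) gives
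\[
p_j\ \ge\ B\Bigl(p_{j+1}-\frac{n_{j+1}}{2J}\Bigr),
\qquad\mbox{that is,}\qquad
\frac{p_j}{n_j}\ \ge\ \frac{p_{j+1}}{n_{j+1}}-\frac1{2J}.
\]
Hence $p_1\ge n_1/2$. But the pairs $(\theta_u,u)$ for the steep pieces of scale 1
form a chain, and their sets $G(\theta_u,u)$ are nonempty. This contradicts (b).

We conclude that $f$ needs more than $B^{2J-4}$ equations, whereas its
$\nu\mu$-system has size at most $B^{J+3}$. Given $\varepsilon$, choose $J$ with
$(2J-4)/(J+3)>2-\varepsilon$, and take $B=\lfloor s^{1/(J+3)}\rfloor$.
\end{proof}

\section{Comparing the semantics}

We first justify the types assigned to the semantics in Table~1.

\begin{proposition}\label{types}
Let $S$ be one of the eight semantics, and let $\tau$ be its type.
\begin{enumerate}
\item The bits of the atoms of a program under $S$ are computed, from the bits of
its inputs, by a system of type $\tau$ and linear size.
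\item Conversely, take a system of type $\tau$ whose inputs are bits of input
atoms. There is a program of linear size in which, under $S$, prescribed pairs of
coordinates of the solution appear as the values of atoms. Each pair costs one
clause of constant size.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The bits $\Psi^\alpha(v,v')^+$ are monotone formulas in $v^+$, $v'^-$ and the
input bits, and symmetrically for the other sign. So $\Psi'^\alpha$ treats the two
signs separately. For each sign, it takes the least solution if that bit of
$\alpha$ is 0, and the greatest if it is 1. The outer fixpoint is $\mu$ for
$\Fix\U\alpha$ and $\nu$ for $\Fix\I\alpha$. This settles $\alpha=\U$ and
$\alpha=\I$.

For $\alpha=\F$ or $\T$, one sign has an inner fixpoint of the same kind as the
outer one. Replace its inner variables by the corresponding outer variables. By the
first fact of Section~2.2 the solution is unchanged, and only the other inner
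fixpoint remains.

(2) Choose a sign whose inner fixpoint is that of $\tau$. By symmetry we may
suppose that it is $+$. Write the clauses $Z_g\leftarrow\phi_g$ and
$Y_g\leftarrow\neg Z_g$. Here $\phi_g$ is $F_g$ with conjunction, disjunction, 0
and 1 replaced by $\otimes$, $\oplus$, $\U$ and $\I$. The variables $z_h,y_h$ are
replaced by $Z_h,\neg Y_h$, and the input bits $E^+,E^-$ by $E,\neg E$.

On the bits $(Z^+,Y^-)$, the operator $\Psi'^\alpha$ acts as
$(z,y)\mapsto(G(y),z)$, where $G(y)$ is the inner fixpoint of $F(\cdot,y)$. Its
fixpoints are the pairs $(y,y)$ with $G(y)=y$. So $Z^+$ is the solution of the
system. Finally, the clause $A\leftarrow(Z_g\otimes\T)\oplus(\neg Z_h\otimes\F)$
gives $A$ the value $(Z_g^+,Z_h^+)$.
\end{proof}

\begin{theorem}\label{table}
Let $S,S'$ be among the eight semantics. If their entry in Table~1 is 1, then
$c_{S,S'}(s)=O(s)$. If it is 2, then
\[
s^{2-o(1)}\ \le\ c_{S,S'}(s)\ \le\ O(s^2).
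\]
\end{theorem}

\begin{proof}
By Proposition~\ref{types}, it suffices to prove these bounds for translations of
systems that preserve all coordinates of the solution. The linear cases were noted
in Section~2.2.

Take a $\mu\nu$-system with $N$ equations. Replacing its inner fixpoint by $N$
successive copies of $F$, starting from 1, gives a system of type $\mu$. Replacing
its outer fixpoint by $N$ successive copies of the inner system, starting from 0,
gives a system of type $\nu$. Both have size $O(s^2)$. Duality and the linear cases
give all the other upper bounds.

Theorem~\ref{main} gives the lower bound from $\nu\mu$ to $\mu\nu$, and therefore
from $\nu\mu$ to $\mu$ and to $\nu$. Next, regard the inner part $\mu z.F(z,y)$ of
the hard system as a system of type $\mu$, with $y$ among its inputs. Suppose that
it has a translation to type $\nu$ of size $s'$. Restoring the outer $\nu y$ gives a
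system of type $\nu$ and size $O(s+s')$ that computes $f$. So $s'\ge s^{2-o(1)}$.
The remaining lower bounds follow by duality.
\end{proof}

The hard case needs very little of the language. For $S=\Fix\I\F$, the clauses for
$Z_g$ may use $\wedge,\vee,\F,\T$ instead of $\otimes,\oplus,\U,\I$, since only the
bits $Z^+$ matter. So the lower bound from $\Fix\I\F$ to each $\Fix\U\alpha$ already
holds for conventional programs, one output atom, and databases with values in
$\{\U,\T\}$.

The consensus $\Fix\U\F\otimes\Fix\U\T$ is proposed in \cite{lss} as a semantics
above the skeptical one and below the pessimistic and optimistic ones. In size, it
behaves like the latter two.

\begin{corollary}
Theorem~\ref{table} remains true when the consensus is added as a ninth semantics,
of type $\mu\nu$.
\end{corollary}

\begin{proof}
Each bit of the consensus is the conjunction of two bits computed by
$\mu\nu$-systems of linear size. Conversely, given a $\mu\nu$-system, take programs
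that compute the required values in atoms $A_0$ under $\Fix\U\F$ and in atoms $A_1$
under $\Fix\U\T$. Let them share only their inputs. Add an atom $C$ without a clause,
and the clauses $A\leftarrow(\neg C\wedge A_0)\vee(C\wedge A_1)$. Since $C$ takes
the default value, both semantics give $A$ the required value. So does their
consensus.
\end{proof}

We finally ask whether more truth values, or other connectives, can avoid the
cost. Let $K$ be a finite lattice. In a {\em $K$-system} the variables range over
$K$. Each equation applies an arbitrary monotone map $K^2\to K$ to two variables,
inputs or constants. Boolean inputs are read as the bottom and top of $K$. The
answer is 1 when a designated coordinate is at least a designated value.

\begin{theorem}
\begin{enumerate}
\item If $K$ has $h$ elements, every $K$-system of type $\mu\nu$ computing the
function of Theorem~\ref{main} has at least $s^{2-\varepsilon}/h$ equations.
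\item If $K$ is a chain with $h\ge2$ elements, every function computed by a
$\nu\mu$-system of size $s$ is computed by a $K$-system of type $\nu$, hence of
type $\mu\nu$, with $O(s+s^2/h)$ equations.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Encode a value $t$ by the bits $[t\ge a]$, for $a\in K$. The bit for the bottom
element is the constant 1. For monotone $\varphi$,
\[
[\varphi(t,t')\ge a]\ =\
\bigvee_{\varphi(b,b')\ge a}\bigl([t\ge b]\wedge[t'\ge b']\bigr).
\]
This gives a normal Boolean system with at most $h$ equations for each original
one. Its iterations from 0 and from 1 encode the iterations from the bottom and the
top of $K$. Theorem~\ref{main} applies, since it does not limit the number of rules.

(2) Name subformulas so that there are $N=O(s)$ equations with one connective each.
For fixed $y$, let $z^j$ be the $j$-th inner iterate from 0. It is nondecreasing
in $j$ and constant from $j=N$ on. Cover $1,\dots,N$ by $m=\lceil N/(h-1)\rceil$
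consecutive intervals of length $h-1$. Let $Z_{g,i}\in\{0,\dots,h-1\}$ count the $j$
in the $i$-th interval with $z_g^j=1$, and put $Z_{g,0}=0$.

The number of $j$ in that interval with $z_g^{j-1}=1$ is $h-1$ if $Z_{g,i-1}>0$, and
$\max(Z_{g,i}-1,0)$ otherwise. This is a monotone function of two counts.
Conjunction and disjunction act on counts as minimum and maximum. So the counts
satisfy $O(Nm)$ equations over $K$. Given $y$, these equations have only one
solution: the bits $[Z_{g,i}\ge c]$ are determined by increasing induction on $i$
and decreasing induction on $c$. Now read $y_g$ as $[Z_{g,m}>0]$, using the outer
copy of $Z_{g,m}$, and take greatest fixpoints.
\end{proof}

\section{Conclusion}

For finite ground programs on four-valued databases, the eight semantics of
\cite{lss} fall into four classes. Within a class, the default value can be changed
at linear cost. When a linear translation does not exist, unfolding one fixpoint is
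optimal up to a factor $s^{o(1)}$. For equation systems over a finite lattice, more
truth values help only in proportion to their number.

We leave open whether the factor $s^{o(1)}$ can be made polylogarithmic, and whether
Theorem~\ref{main} extends to every fixed depth of alternation. The methods used
here do not address translations that need only be correct on two-valued databases.

\appendix
\subsection*{Appendix - Proofs of Lemmas \ref{local} and \ref{public}}

\begin{proof}[Proof of Lemma~\ref{local}]
Fix $\pi$ and put $r=\lceil\log^2n\rceil$. A {\em sunflower} with core $\kappa$ is a
set of $r$ terms that properly extend $\kappa$, and whose domains are pairwise
disjoint outside the domain of $\kappa$. A family of terms is {\em closed} if it
contains all terms extending its members, and the cores of all its sunflowers. Write
$\mathrm{cl}$ for closure.

\medskip
{\it Part 1: running the system on families.}
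To an input, assign the terms all of whose extensions to tables make it true. To the
constant 1, assign all terms. Given families $\mathbf z,\mathbf y$ for the variables,
assign to a rule the intersection of the families of its arguments. Let
$\Phi_g(\mathbf z,\mathbf y)$ be the closure of the union of these intersections
over the rules of $F_g$. The operator $\Phi$ is monotone.

Compute $\mathbf y^*=\mu\mathbf y.\nu\mathbf z.\Phi(\mathbf z,\mathbf y)$ by nested
iteration, running each inner iteration for at least $N$ rounds. There are $n^{O(1)}$
terms, so this takes $n^{O(1)}$ closures. Each closure is obtained by adding
extensions and $n^{O(1)}$ cores.

Adding a core {\em misleads} a table that extends the core but no term of the
sunflower. For a uniformly random table, this has probability at most
$(1-(W+1)^{-3k})^r$. So the probability that a table is ever misled tends to 0. If a
table is never misled, then at each closure $\mathrm{cl}(\mathcal A)$ of the
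computation it extends a member of $\mathrm{cl}(\mathcal A)$ only if it extends a
member of $\mathcal A$.

Let $\beta$ be such a table, and let $y^*$ be the Boolean solution on $(\pi,\beta)$.
We claim that if $\beta$ extends a member of $\mathbf y^*_g$, then $y^*_g=1$. The
corresponding statement holds for the empty families that start the outer iteration.
Assume it for one outer iterate, and consider the next inner iteration. By induction
on $j$, if $\beta$ extends a member of the $j$-th inner family for $g$, then $g$ is
true in the $j$-th iterate of $z\mapsto F(z,y^*)$ from 1. For $j\ge N$ that iterate
is $y^*$. This proves the claim.

Any term is extended by a fraction at least $(W+1)^{-3k}$ of the tables, hence by a
table that is never misled. By Lemma~\ref{sides}, $\mathbf y^*_{\out}$ is therefore
empty.

\medskip
{\it Part 2: the ranks.}
Let $\mathbf z^0_g$ consist of all terms, and let
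$\mathbf z^{j+1}=\Phi(\mathbf z^j,\mathbf y^*)$. For each $g$ these are closed
families that decrease to $\mathbf y^*_g$. Let $R_g(\sigma)$ be the least $j$ with
$\sigma\notin\mathbf z^j_g$, or $\infty$ if there is none. It does not increase
under restriction, and item~2 holds by Part~1. If $R_g(\sigma)=j<\infty$, then
$\sigma\notin\Phi_g(\mathbf z^{j-1},\mathbf y^*)$. So each rule has an argument whose
family omits $\sigma$. This is item~3.

\medskip
{\it Part 3: few elements matter.}
Call a term {\em critical} for $g$ if it is a minimal member of some
$\mathbf z^j_g$. Suppose that critical terms form a sunflower with core $\kappa$.
Each of them is minimal in a family that omits $\kappa$. Let $j$ be least with
$\kappa\notin\mathbf z^j_g$. Since the families decrease, all terms of the sunflower
belong to $\mathbf z^j_g$. This contradicts the closedness of $\mathbf z^j_g$.

If the critical terms had more than $i!\,(r(W+1)^i)^i$ distinct domains of a size
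$i\ge1$, the sunflower lemma would give $r(W+1)^i$ domains with a common pairwise
intersection. Choose a critical term on each. Then $r$ of these terms agree on the
intersection, and they form a sunflower. Each domain carries at most $(W+1)^{3k}$
terms, so there are $O(r^{3k})$ critical terms.

Let $D_g$ be the union of their domains. A term belongs to $\mathbf z^j_g$ exactly
when it extends a minimal member, so $R_g$ depends only on the restriction to $D_g$.
Each finite value $j$ of $R_g$ requires a critical term that lies in
$\mathbf z^{j-1}_g$ and not in $\mathbf z^j_g$. Thus both $|D_g|$ and the number of
finite values are $O(r^{3k})$, uniformly in $\pi$ and $g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{public}]
{\it Part 1: the set $X$.}
Consider the triples $(g,\theta,I)$, where $1\le\theta\le N$ and $I$ is a set of at
most $w$ elements. At first $X$ contains all selections and all triples are
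{\em open}. Apply the following operations for as long as possible.
\begin{itemize}
\item[(i)] Suppose that, for an open triple $(g,\theta,I)$ and a set $H$ of at most
$q$ elements, the set $\{x\in X: r_x(g)\le\theta,\ x\cap H\subseteq I\}$ has
probability less than $\delta$. Remove this set from $X$, declare the triple
{\em shut}, and record $H(g,\theta,I)=H\setminus I$.
\item[(ii)] Remove from $X$ any selection containing elements $e_1,\dots,e_{w+1}$
such that, for some $g$ and $\theta$ and all $0\le i\le w$, the triple
$(g,\theta,\{e_1,\dots,e_i\})$ is shut and its recorded set contains $e_{i+1}$.
\end{itemize}
Each triple is shut at most once, so (i) removes probability at most
$N^2n^{2w}\delta\le1/n$. A recorded set never changes and is disjoint from its $I$.
So, by (\ref{spread}), (ii) removes at most $N^2(q/B)^{w+1}\le q^{w+1}/B$. The final
set $X$ therefore has probability at least $1/2$.

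At the end, the following hold. If $(g,\theta,I)$ is open, the set in (i) has
probability at least $\delta$ for every $H$ of size at most $q$. If it is shut, every
$x\in X$ with $r_x(g)\le\theta$ meets $H(g,\theta,I)$.

\medskip
{\it Part 2: the sets $T_g$ and $P_g$.}
Fix $g$. Let $\theta(I)$ be the least $\theta$ for which $(g,\theta,I)$ is open, or
$N+1$ if there is none. Put $H(I)=H(g,\theta(I)-1,I)$ if $\theta(I)>1$, and
$H(I)=\emptyset$ otherwise. Let $\mathcal S$ be the least family that contains
$\emptyset$ and, with each $I$ of size less than $w$, all sets $I\cup\{e\}$ for
$e\in H(I)$. It has at most $(q+1)^w$ members. Let $P_g$ be its union, and let $T_g$
consist of the numbers $\theta(I)\le N$ with $I\in\mathcal S$. Both have size at most
$|\mathcal S|$.

\medskip
{\it Part 3: verification.}
Let $x\in X$ and $t=r_x(g)<\infty$. Start from $I^*=\emptyset$. While $(g,t,I^*)$ is
shut, add to $I^*$ an element of $x\cap H(g,t,I^*)$. Since $x$ survived (ii), this
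stops with $|I^*|\le w$, $I^*\subseteq x$ and $(g,t,I^*)$ open.

Let $I$ be a maximal member of $\mathcal S$ contained in $I^*$. We claim that
$\theta(I)\le t$. This is clear if $I=I^*$. Otherwise $|I|<w$, and we suppose that
$\theta(I)>t$. As $(g,t,I^*)$ is open, some $x'\in X$ has $r_{x'}(g)\le t$ and
$x'\cap H(I)\subseteq I^*$. As $t\le\theta(I)-1$, this $x'$ meets $H(I)$. So $H(I)$
contains an element of $I^*\setminus I$, which contradicts the maximality of $I$.

Thus $\theta(I)\in T_g$, the triple $(g,\theta(I),I)$ is open, and
$I\subseteq x\cap P_g$. The lemma holds with $\theta=\theta(I)$.
\end{proof}

\end{document}
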